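# Equilibria with a single service: a deterministic query lower bound for three agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Pap showed that when the agents of a linear service-providing market form a simple cycle of fixed length, $O(\log(1/\epsilon))$ best responses suffice to locate an equilibrium with accuracy $\epsilon$. They asked what happens when the number of services is constant. We prove that in their oracle model there is no efficient deterministic algorithm even for one service shared by three agents. Finding an $\epsilon$-approximate fixed-ratio equilibrium takes $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ queries. This holds even if the equilibrium is unique, the price is fair, and the responses are non-increasing and $(1+\delta)$-Lipschitz, for any fixed $\delta>0$.

Neither the number three nor the Lipschitz constant can be lowered. If the responses of $n$ agents are $L$-Lipschitz, and all but two given ones have slopes at least $-1$, then $O(n\log^2(nL/\epsilon))$ queries suffice. The lower bound does not cover randomized algorithms, or algorithms that read the agents' linear programs.

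## 1 Introduction

In the markets of Király and Pap [7], every agent solves a linear program, and the programs are linked by the services that agents buy from each other. Computing an equilibrium at fixed prices is PPAD-complete in general. The algorithm given in [7] for cycles needs only an evaluation oracle for the best responses. For $m$ agents on a simple cycle it locates an equilibrium in $O(m^2\log(1/\epsilon))$ steps [7, Theorem 1.6]. If the pieces of the responses have bit size $M$, it finds an exact equilibrium in $O(m^2M^2)$ steps, however many pieces there are [7, Corollary 5.4]. The first open question of [7] concerns markets with a constant number of services.

We study the smallest case, a single service, in the same oracle model. This case looks well suited to binary search. As on a cycle, each agent sees one number and answers with one number. Moreover, all interaction passes through one quantity, the total demand. We show that nevertheless no deterministic method achieves a bound polynomial in $\log(1/\epsilon)$, or in $M$, once there are three agents.

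### 1.1 Description of the model

We recall the model of [7] for one service that every agent may both provide and buy. Agent $i\in[n]$ chooses a point $(x^i,y^i,z^i)$ of a bounded polyhedron $P^i$ given by
$$A_1^ix^i+A_2^iy^i+A_3^iz^i\le b^i,\qquad x^i,y^i\ge0,$$
where $A^i_1\ge 0$. The number $x^i$ is the amount provided, $y^i$ is the amount bought, and $z^i$ is a vector of private variables. We normalize so that $y^i\le1$.

The agent has a linear cost $c^i$. At price $p$ it minimizes the *modified cost* $c^i_p$, obtained by adding $p(y^i-x^i)$ to $c^i$. Demand is divided according to *service ratios* $r^i\ge0$ of sum 1, so the *personal service equation* of agent $i$ is
$$x^i=r^i(y^i+t_i),\qquad\text{where } t_i=\sum_{j\ne i}y^j .$$
An instance is *fixed-ratio safe* if every agent can satisfy its equation whatever the others do.

### 1.2 Equilibrium, fairness and the oracle

A *fixed-ratio equilibrium*, or simply an equilibrium, is a choice of strategies in which every agent minimizes $c_p^i$ over the points of $P^i$ that satisfy its personal service equation. The price is *fair* for it if every strategy even minimizes $c_p^i$ over all of $P^i$. In that case the equilibrium is socially optimal [7].

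We consider instances in which the optimal purchase of agent $i$ is unique for every $t_i\in[0,n-1]$. We denote it by $f_i(t_i)$ and call $f_i$ the *response function*. An *$\epsilon$-equilibrium* is a vector $y\in[0,1]^n$ with
$$|y^i-f_i(t_i)|\le\epsilon\qquad(i\in[n]).$$
A *query* names $i$ and $t$ and receives $f_i(t)$. Algorithms learn about the instance only through queries, and all other computation is free. Logarithms are binary.

### 1.3 Relation to previous work

**Fixed points.** Hirsch, Papadimitriou and Vavasis [4] proved that approximating a Brouwer fixed point in the plane takes a number of queries exponential in the number of digits. Mehta [8] proved PPAD-hardness for piecewise linear planar maps given by circuits, and simulated such circuits by parametric linear programs. Hollender, Lawrence and Segal-Halevi [5] carried the planar query bound over to three-dimensional systems with monotonicity properties. All of these results rest on a function of two variables in which a long path can be hidden. A market with one service offers only functions of one variable.

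**Aggregative games.** The system $y^i=f_i(\sum_{j\ne i}y^j)$ describes an aggregative game, such as a Cournot oligopoly. When all slopes exceed $-1$, each $y^i$ can be expressed through the total, and a single equation remains. This is the backward reply method of Selten [10] and of Szidarovszky and Yakowitz [12]. Games with non-increasing responses have a pseudo-potential, by a theorem of Dubey, Haimanko and Zapechelnyuk [2].

General algorithms such as those of [6, 11] enumerate the values of a discrete or discretized aggregate. For network Cournot games with concave polynomial demands and convex polynomial costs of total production, Hajiaghayi and Mahdavi [3] obtain a running time polynomial in $\log(1/\epsilon)$. Their hardness results use many markets. For a fixed number of players and one scalar aggregate, we know of no earlier query lower bound above the logarithmic bound for binary search.

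### 1.4 Summary of the results

Our main result is proved in Sections 2–4.

**Theorem 1.1.** *Let $0<\epsilon<\delta\le\frac12$, with $\delta$ rational. Every deterministic algorithm that finds an $\epsilon$-equilibrium in fixed-ratio safe instances with one service and three agents makes at least*
$$2^{\frac15\sqrt{\log(\delta/\epsilon)}\,-\,4}-1$$
*queries in the worst case. This remains true for the instances in which*

- *all service ratios are $1/3$,*
- *the response functions are non-increasing and $(1+\delta)$-Lipschitz,*
- *the equilibrium is unique, and the price is fair for it.*

In particular, even at a fair price, no deterministic mechanism that relies only on best responses can always reach an $\epsilon$-equilibrium using polylogarithmically many of them. The first two parts of the next statement show that Theorem 1.6 and Corollary 5.4 of [7] do not extend to these markets.

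**Corollary 1.2.** *For deterministic query algorithms and three agents, the following hold.*

1. *With one service, finding three intervals of length $\epsilon$ that contain the equilibrium purchases takes $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ queries.*
2. *With one service, and responses whose linear pieces have bit size at most $M$, finding an exact equilibrium takes $2^{\Omega(\sqrt M)}$ queries.*
3. *The bound of Theorem 1.1 holds for best-response queries in Cournot games with unit capacities, linear demand and strictly concave profits, where the costs need not be convex.*

Call agent $i$ *regular* if $t+f_i(t)$ is non-decreasing. In Section 5 we combine backward replies with binary search to show that three irregular agents are needed.

**Theorem 1.3.** *Let $n\ge2$, $L\ge1$ and $0<\epsilon<1$. Suppose that there is one service, all response functions are $L$-Lipschitz, and agents $3,\dots,n$ are regular. Then an $\epsilon$-equilibrium can be found deterministically with $O(n\log^2(nL/\epsilon))$ queries.*

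So the superpolylogarithmic bound disappears if there are only two agents, or if the responses are 1-Lipschitz.

The proof of Theorem 1.1 uses a resisting oracle in the sense of Nemirovski and Yudin [9]. At every query the adversary moves the equilibrium to an unexplored place. The difficulty is that a change in a function of one variable affects a whole line of strategy profiles, and lines belonging to different agents cross and tend to create new equilibria. Section 2 describes shapes for which these crossings are harmless. Section 3 shows how to keep the shapes small enough for $T$ moves to fit into $O(\log^2T)$ bits of precision.

## 2 Three functions with one meeting place

Let $\alpha,\beta,\gamma:\mathbb R\to\mathbb R$. A *meeting* is a triple $(a,b,s)$ of reals such that $|a+b-s|<1$ and any two of $\alpha(a),\beta(b),\gamma(s)$ differ by less than 1. In Section 4, every approximate equilibrium will give a meeting.

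For sets $X,X'$ of integers, $X+X'$ and $X-X'$ denote the sets of sums and differences. We write $X^{[d]}$ for the set of integers at distance at most $d$ from $X$. Fix a large integer $N$.

**Definition.** A *layout* of length $m$ consists of integers $2=q_0<q_1<\dots<q_m\le N-5$ and sets of integers
$$A_j,B_j\subseteq[q_{j-1}+2,\;q_j-2],\qquad K_j\subseteq A_j\cap B_j\quad(j\in[m]),\qquad C\subseteq[0,\;2q_m-4].$$
We call $q_m$ the *frontier*.

A layout determines three functions. At an integer $z$ their values are
$$\alpha(z)=\begin{cases}z& z\in K_j,\\ q_j-1& z\in A_j\setminus K_j,\\ \min\{z,N\}& z\ge q_m,\\ 0&\text{otherwise,}\end{cases}\qquad
\beta(z)=\begin{cases}z& z\in K_j,\\ q_{j-1}+1& z\in B_j\setminus K_j,\\ \min\{z,N\}& z\ge q_m,\\ 0&\text{otherwise,}\end{cases}$$
$$\gamma(z)=\begin{cases}1& z\in C\text{ or }z\ge2q_m+4,\\ N+1&\text{otherwise.}\end{cases}$$
Between consecutive integers they are linear.

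The set $K_j$ will hold points whose values were revealed before the frontier passed them. These values survive as dips in a high plateau of $\alpha$, and as peaks on a low pedestal of $\beta$.

Two integers are *aligned* if their sum lies in $C^{[3]}$. A layout is *valid* if the following hold.

- **(L1)** Let $a\in A_i$ and $b\in B_j$ be aligned. If $i<j$, then $b-1,b+1\in B_j$. If $i\ge j$, then $a-1,a+1\in A_i$.
- **(L2)** $(K_j+K_j)^{[3]}\subseteq C$ for every $j$.
- **(L3)** The frontier is not aligned with any element of any $A_j$ or $B_j$.

**Lemma 2.1.** *In a valid layout with frontier $q$, every meeting satisfies*
$$q<a<q+5,\qquad q<b<q+5,\qquad 2q+3<s<2q+4 .$$

*Proof.* Since $\gamma\ge1$, the values $\alpha(a)$ and $\beta(b)$ are positive. Since $\alpha\le N$, we have $\gamma(s)<N+1$. So there are integers $a',b',s'$ at distance less than 1 from $a,b,s$, respectively, with $\alpha(a')>0$, $\beta(b')>0$ and $\gamma(s')=1$.

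Suppose that $s\le2q+3$. Then $s'\in C$ and $|a'+b'-s'|<4$, so $a'$ and $b'$ are aligned. The definition of the functions gives
$$a'\in A_i\ \Rightarrow\ \alpha(a)\le q_i-1,\qquad\qquad b'\in B_j\ \Rightarrow\ \beta(b)\le q_j-2. \tag{1}$$
As $C\subseteq[0,2q-4]$, at most one of $a',b'$ is at least $q$. If exactly one is, then it is at least $q+1$ by (L3). One of $\alpha(a),\beta(b)$ is then at least $q$, and the other is at most $q-1$ by (1), which is impossible. Hence $a'\in A_i$ and $b'\in B_j$ for some $i$ and $j$.

If $i<j$, then (L1) gives $\beta(b)\ge q_{j-1}+1\ge q_i+1\ge\alpha(a)+2$, a contradiction. So $i\ge j$, and (L1) shows that $\lfloor a\rfloor,\lceil a\rceil\in A_i$. In particular $\alpha(a)\ge q_{i-1}+2$, which by (1) rules out $i>j$.

This leaves $i=j$. Now $\beta(b)>\alpha(a)-1\ge q_{i-1}+1$, so $\lfloor b\rfloor$ or $\lceil b\rceil$ lies in $K_i$. Also $\alpha(a)<\beta(b)+1\le q_i-1$, so $\lfloor a\rfloor$ or $\lceil a\rceil$ lies in $K_i$. Thus $s$ is at distance less than 3 from $K_i+K_i$, and (L2) gives $\gamma(s)=1$. This contradicts $\alpha(a)\ge4$.

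We conclude that $s>2q+3$, and so $a+b>2q+2$. One of $a,b$ exceeds $q+1$, and so does the corresponding function value. Therefore all three values exceed $q$. This forces $a>q$, $b>q$ and $s<2q+4$. The upper bounds on $a$ and $b$ follow from $a+b<2q+5$. □

## 3 Moving the meeting place

Fix an integer $k\ge1$, and let
$$T=2^k-1,\qquad R=2^{3k+10}\ge1024\,T^3,\qquad N=R^{4k+7}.$$

**Proposition 3.1.** *Suppose that real numbers $\xi_1,\dots,\xi_T$ are presented one at a time. We can construct valid layouts $\Lambda_0,\dots,\Lambda_T$, where $\Lambda_m$ has length $m$ and depends only on $\xi_1,\dots,\xi_m$, such that for every $m\ge1$:*

*(a) the three functions of $\Lambda_m$ agree with those of $\Lambda_{m-1}$ at $\xi_1,\dots,\xi_{m-1}$;*

*(b) $|\xi_m-q_m|>5$.*

A *run* of a set of integers is a maximal subset of consecutive integers. By (L1), a new run may have to cover several translates of older ones, so each move can multiply the run lengths by a polynomial in $T$. We cannot afford this $T$ times. However, a long move can land so far from all obstacles that the existing runs are irrelevant to many subsequent short moves. We therefore schedule the moves by a binary tree, so that only $O(k)$ multiplications accumulate.

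### 3.1 The construction

Number the nodes of the complete binary tree with $k$ levels by $1,\dots,T$ in post-order, that is, left subtree, right subtree, root. We call the nodes *stages*. Let $h(m)$ be the height of stage $m$, where leaves have height 0. Let $\rho(m)$ be the last stage before $m$ of height greater than $h(m)$, or 0 if there is none. A right child is immediately followed by its parent, and this gives two facts.

- **(T1)** $h(m-1)\ge h(m)-1$ for $m\ge2$.
- **(T2)** All stages strictly between $\rho(m)$ and $m$ are lower than $m$, except for the left sibling of $m$ when $m$ is a right child.

For $h\ge-1$ we define a run length, a safety distance and a move length:
$$w_h=R^{4h+4},\qquad G_h=R^{4h+9},\qquad D_h=R^{4h+10}.$$
Let $Z_m=\{\lfloor\xi_j\rfloor,\lceil\xi_j\rceil: j\le m\}$. For finite sets $K,X$ of integers, let $\operatorname{cl}(K,X)$ be the union of those runs of $K\cup X$ that meet $K$. We write $C_m$ for the set $C$ of $\Lambda_m$, and $A_{<m},B_{<m}$ for the unions of the sets $A_j$, respectively $B_j$, with $j<m$.

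The layout $\Lambda_0$ has $q_0=2$ and $C_0=\emptyset$. At stage $m$, put $h=h(m)$ and $q=q_{m-1}$, and define in turn
$$\begin{aligned}
\hat K_m&=Z_{m-1}\cap(q,\;q+D_h],\\
\hat C_m&=C_{m-1}\cup\big(Z_{m-1}\cap(2q,\infty)\big)\cup(\hat K_m+\hat K_m)^{[3]},\\
\hat B_m&=\operatorname{cl}\big(\hat K_m,\ (\hat C_m-A_{<m})^{[4]}\big),\\
\hat A_m&=\operatorname{cl}\big(\hat K_m,\ (\hat C_m-(B_{<m}\cup\hat B_m))^{[4]}\big),\\
U_m&=A_{<m}\cup B_{<m}\cup\hat A_m\cup\hat B_m .
\end{aligned}$$
Let $q_m$ be the least integer in $(q,\,q+D_h]$ such that
$$\operatorname{dist}\big(q_m,\ Z_m\cup U_m\cup(\hat C_m-U_m)\big)>G_h,\qquad
\operatorname{dist}\big(2q_m,\ Z_m\cup\hat C_m\big)>G_h. \tag{2}$$
Let $K_m,A_m,B_m$ be the parts of $\hat K_m,\hat A_m,\hat B_m$ below $q_m$, and let $C_m$ be the part of $\hat C_m$ below $2q_m$. The earlier $q_j,K_j,A_j,B_j$ are kept. This defines $\Lambda_m$, provided that $q_m$ exists.

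The following observations hold whenever the stages before $m$ have been carried out. By (2) at stage $m-1$, all elements of $\hat K_m$ exceed $q_{m-1}+G_{h(m-1)}$; for $m=1$ the set is empty. Hence all elements of $\hat C_m\setminus C_{m-1}$ exceed $2q_{m-1}$, and by induction
$$\hat C_m\cap(-\infty,2q_j]=C_j\qquad(j<m). \tag{3}$$
Next, $\hat C_m\subseteq Z_{m-1}\cup(Z_{m-1}+Z_{m-1})^{[3]}$ and $|Z_m|\le2T$, so
$$|\hat C_m|\le30T^2 .$$
Finally, $K_1,\dots,K_{m-1},\hat K_m$ are disjoint subsets of $Z_{m-1}$. Each run of $A_1,\dots,A_{m-1},\hat A_m$ contains an element of the corresponding one, so these sets have at most $2T$ runs in total. The same holds for $B_1,\dots,B_{m-1},\hat B_m$.

### 3.2 Correctness

**Lemma 3.2.** *Let $m$ be a stage of height $h$.*

*(i) Every run of $\hat A_m$ and of $\hat B_m$ has at most $w_h$ elements, and at most $w_h/R^2$ elements unless $m$ is a right child.*

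*(ii) The number $q_m$ exists, and $\Lambda_m$ is a layout.*

*Proof.* We use induction on $m$. Put $q=q_{m-1}$ and $\rho=\rho(m)$, and let
$$J=[q-G_h,\ q+D_h+G_h],\qquad O=\bigcup_{j\le\rho}(A_j\cup B_j).$$
We first show that the old runs have no effect inside $J$:
$$\big(O\cup(\hat C_m-O)^{[4]}\big)\cap J=\emptyset. \tag{4}$$
This is trivial if $\rho=0$. Otherwise let $G=G_{h(\rho)}$, so that $G\ge G_{h+1}=R^3D_h$. Each stage strictly between $\rho$ and $m$ advances the frontier by at most $D_h$. Hence every point of $J$ is within $TD_h+G_h\le G-4$ of $q_\rho$.

Take $o\in O$ and $c\in\hat C_m$. By (2) at stage $\rho$ we have $o<q_\rho-G$. If $c>2q_\rho$, then $c-o>q_\rho+G$. If $c\le2q_\rho$, then $c\in C_\rho$ by (3), and (2) at stage $\rho$ gives $|c-o-q_\rho|>G$. This proves (4).

(i) Put $w=w_h/R^2$ if $m$ is a right child, and $w=w_h/R^4=w_{h-1}$ otherwise. By (T2) and induction, the runs of $A_j$ and $B_j$ with $\rho<j<m$ have at most $w$ elements. By (4), the set $\hat K_m\cup(\hat C_m-A_{<m})^{[4]}$ therefore has at most
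$$2T+30T^2\cdot2T\cdot(w+8)\le Rw$$
elements in $J$. A run that meets $\hat K_m$ and reaches an end of $J$ would have more than $G_h>R^2w$ elements in $J$. So every run of $\hat B_m$ lies in $J$ and has at most $Rw$ elements. The same count, with $Rw$ in place of $w$, shows that the runs of $\hat A_m$ have at most $R^2w$ elements.

(ii) There are $D_h$ candidates for $q_m$. Only points of $J$ can make a candidate violate the first condition in (2). By (4) and (i), the points of $Z_m\cup U_m\cup(\hat C_m-U_m)$ in $J$ are covered by at most
$$2T+4T+30T^2\cdot4T\le126T^3$$
intervals of at most $w_h$ integers each. The second condition involves at most $32T^2$ points. Each of these intervals and points excludes at most $3G_h$ candidates. In total at most $474T^3G_h<D_h$ candidates are excluded, so $q_m$ exists.

If $\hat K_m\neq\emptyset$, then by (T1) its elements exceed $q+G_{h-1}=q+Rw_h$. So by (i) all elements of $\hat A_m\cup\hat B_m$ are at least $q+2$. By (2), the sets $A_m$ and $B_m$ consist of whole runs of $\hat A_m$ and $\hat B_m$, and their elements are at most $q_m-2$. Also $K_m\subseteq A_m\cap B_m$ and $C_m\subseteq[0,2q_m-4]$. Finally, $q_m\le2+TD_{k-1}\le N-5$. □

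*Proof of Proposition 3.1.* Statement (b) and condition (L3) follow from (2). The set $(K_j+K_j)^{[3]}$ lies in $\hat C_j$ and below $2q_j$. Hence it lies in $C_j\subseteq C_m$, which is (L2).

For (L1), let $a\in A_i$, $b\in B_j$ and $c\in C_m$ satisfy $|a+b-c|\le3$, and put $l=\max\{i,j\}$. Then $c\le2q_l-1$, so $c\in\hat C_l$ by (3).

- If $i<j$, then $b\pm1\in(\hat C_j-A_{<j})^{[4]}$. So $b\pm1$ belong to the run of $\hat B_j$ containing $b$, and this run is part of $B_j$.
- If $i\ge j$, then $b\in B_{<i}\cup\hat B_i$. In the same way $a\pm1$ belong to the run of $\hat A_i$ containing $a$, which is part of $A_i$.

Thus $\Lambda_m$ is valid.

For (a) it suffices to compare the values at each $z\in Z_{m-1}$. Put $q=q_{m-1}$. If $z<q$, then $\alpha(z)$ and $\beta(z)$ are unchanged. If $z\ge q$, then $z>q$ by (2) at stage $m-1$, and either $z\in K_m$ or $z\ge q_m$. In both cases $\alpha(z)$ and $\beta(z)$ remain equal to $\min\{z,N\}$.

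If $z\le2q$, then $\gamma(z)$ is unchanged by (3). If $z>2q$, then $z\ge2q+4$ by (2) at stage $m-1$, so the old value of $\gamma(z)$ is 1. In this case $z\in\hat C_m$, so by (2) either $z\in C_m$ or $z\ge2q_m+4$. The new value is again 1. □

## 4 The lower bound

We now turn a valid layout into a market. Keep $k,T,N$ from Section 3, and put
$$\theta=\frac1{16N},\qquad\eta=\frac{\delta}{128N^2}.$$
Define
$$g_1(t)=\alpha\Big(\frac{t-1}\theta\Big),\qquad g_2(t)=\beta\Big(\frac{t-1}\theta\Big),\qquad g_3(t)=\gamma\Big(\frac{1-t}\theta\Big).$$
These functions take values in $[0,N+1]$. They are at most 1 for $t\le7/8$ and at least $N$ for $t\ge9/8$. Let
$$F_i(t)=\tfrac32-t+\eta\,g_i(t),\qquad f_i(t)=\min\{1,\max\{0,F_i(t)\}\}.$$
The slopes of $\eta g_i$ are at most $\eta N/\theta=\delta/8$ in absolute value. Hence each $f_i$ is non-increasing and $(1+\delta)$-Lipschitz.

**Lemma 4.1.** *Let $q$ be the frontier of the layout, and let $0\le\epsilon\le\eta/4$. Every $\epsilon$-equilibrium $y$ of $f_1,f_2,f_3$ satisfies*
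$$q<\frac{y^2+y^3-1}{\theta}<q+5 .$$
*There is exactly one $0$-equilibrium.*

*Proof.* Put $Y=y^1+y^2+y^3$ and $\ell=(Y-\frac32)/\eta$. Then $F_i(t_i)=y^i+\eta(g_i(t_i)-\ell)$. The inequality $|y^i-f_i(t_i)|\le\epsilon$ therefore yields
$$y^i<1-\epsilon\ \Rightarrow\ g_i(t_i)\le\ell+\tfrac14,\qquad\qquad y^i>\epsilon\ \Rightarrow\ g_i(t_i)\ge\ell-\tfrac14. \tag{5}$$
If $\ell>2N$, then (5) gives $y^i\le\epsilon$ for all $i$, contrary to $Y>\frac32$. If $\ell<-2N$, it gives $y^i\ge1-\epsilon$ for all $i$, contrary to $Y<\frac32$. So $|\ell|\le2N$, and $|Y-\frac32|\le0.01$.

Let $y^i$ be the largest purchase and $y^j$ the smallest. Suppose that $y^i\ge1-\epsilon$ or $y^j\le\epsilon$. In either case $y^i\ge0.7$ and $y^j\le0.3$, so $t_i\le7/8$ and $t_j\ge9/8$. Now (5) gives
$$N\le g_j(t_j)\le g_i(t_i)+\tfrac12\le\tfrac32,$$
a contradiction. Thus all purchases lie in $(\epsilon,1-\epsilon)$, and all three values $g_i(t_i)$ are within $\frac14$ of $\ell$.

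Put $a=(t_1-1)/\theta$, $b=(t_2-1)/\theta$ and $s=(1-t_3)/\theta$. Since $t_1+t_2+t_3=2Y$, we have
$$a+b-s=\frac{\delta}{4N}\,\ell ,$$
which is less than 1 in absolute value. So $(a,b,s)$ is a meeting, and Lemma 2.1 gives the first assertion.

A $0$-equilibrium exists by Brouwer's theorem. Its purchases lie in $(0,1)$, so $\alpha(a)=\beta(b)=\gamma(s)=\ell$. Lemma 2.1 then gives $a=b=\ell$ and $s=(2-\frac\delta{4N})\ell\in(2q+3,2q+4)$. As $\gamma$ decreases on this interval, the equation $\gamma(s)=\ell$ has at most one such solution. It determines $t_1,t_2,t_3$, and hence $y$. □

To obtain linear programs we use the standard device of lifting the breakpoints to a parabola.

**Lemma 4.2.** *For any given rational price $p$, there is a fixed-ratio safe instance with ratios $1/3$ whose response functions are $f_1,f_2,f_3$. It has a unique equilibrium, and $p$ is fair for it.*

*Proof.* Fix $i$, and let $t^*$ be the value of $t_i$ in the $0$-equilibrium. Let $0=\tau_0<\dots<\tau_d=2$ be rationals that include all breakpoints of $f_i$. Let $\varphi$ be the piecewise linear function with these breakpoints and $\varphi(\tau_j)=\tau_j^2$. It is convex and strictly increasing. Put
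$$\Pi=\operatorname{conv}\{(\tau_j,\ f_i(\tau_j),\ \tau_j^2):0\le j\le d\}.$$
Every $(u,y,v)\in\Pi$ has $v\ge\varphi(u)$. By strict convexity of the parabola, equality holds exactly at the points $(u,f_i(u),\varphi(u))$.

Let $P^i$ consist of the points $(x,y,u,v)$ with
$$(u,y,v)\in\Pi,\qquad x\ge0,\qquad 3x-y-u\le0 .$$
This has the form required in Section 1.1, with private variables $u$ and $v$. Let $\lambda>0$ be the slope of $\varphi$ on a piece containing $t^*$. Choose $c^i$ so that the modified cost is $v-\lambda(3x-y)$.

For $t_i=t\in[0,2]$, the personal service equation reads $3x-y=t$. The agent then minimizes $v$ over the points of $\Pi$ with $u\ge t$. The unique optimum is $(t,f_i(t),\varphi(t))$. So the instance is fixed-ratio safe and has the required responses. Its equilibrium is unique by Lemma 4.1.

On all of $P^i$ we have
$$v-\lambda(3x-y)\ \ge\ \varphi(u)-\lambda u\ \ge\ \varphi(t^*)-\lambda t^* .$$
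The equilibrium strategy attains this bound, so the price is fair. □

*Proof of Theorem 1.1.* Let $k=\lfloor\frac15\sqrt{\log(\delta/\epsilon)}\rfloor-3$. If $k<1$, the claimed bound is negative. Otherwise
$$\log(512N^2)=9+2(4k+7)(3k+10)=24k^2+122k+149\le25(k+3)^2\le\log(\delta/\epsilon),$$
so $\epsilon\le\eta/4$. By Lemma 4.2, every valid layout gives an instance with all the listed properties. It suffices to show that $T=2^k-1$ queries are needed on these instances. Suppose that some algorithm always uses fewer.

We run it against the following adversary. If the $m$-th query is $(i,t)$, put $\xi_m=(t-1)/\theta$ for $i\in\{1,2\}$, and $\xi_m=(1-t)/\theta$ for $i=3$. Construct $\Lambda_m$ by Proposition 3.1, and answer according to its instance. By part (a) of the proposition, all answers given so far are correct for this instance. Hence the algorithm stops after $m-1$ queries, for some $m\le T$, and outputs a vector $y$.

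Put $\xi_m=(y^2+y^3-1)/\theta$ and construct $\Lambda_m$. On its instance the algorithm receives the same answers, so it outputs $y$. But $|\xi_m-q_m|>5$, and by Lemma 4.1 the vector $y$ is not an $\epsilon$-equilibrium. □

*Proof of Corollary 1.2.* For part 1, take $\delta=\frac12$. A vector of $[0,1]^3$ that is within $\epsilon$ of the equilibrium in each coordinate is a $4\epsilon$-equilibrium, so Theorem 1.1 applies.

For part 2, again take $\delta=\frac12$. The vertices of the graphs of the $f_i$ have $O(\log N)=O(k^2)$ bits. So we may choose $k=\Theta(\sqrt M)$, and $2^k-1$ queries are needed.

For part 3, note that $F_i$ is a decreasing bijection of $\mathbb R$. Let the inverse demand be $4-Y$, and give firm $i$ the positive marginal cost $4-2y-F_i^{-1}(y)$ at output $y\in[0,1]$. If its rivals produce $t$ in total, its marginal profit is $F_i^{-1}(y)-t$. This is strictly decreasing in $y$, so the profit is strictly concave and the best response is $f_i(t)$. □

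## 5 Efficiently solvable cases

The regular agents can be eliminated by backward replies, as in [10, 12]. The two remaining agents then behave like a cycle of length two.

*Proof of Theorem 1.3.* Extend each $f_i$ continuously to $\mathbb R$ by constants. This preserves regularity. Put $\sigma=\epsilon/2$. For $i\ge3$, the function
$$H_i(t)=t+(1-\sigma)f_i(t)=\sigma t+(1-\sigma)(t+f_i(t))$$
has slopes at least $\sigma$, so it has a $(1/\sigma)$-Lipschitz inverse. The number $\psi_i(Y)=Y-H_i^{-1}(Y)$ satisfies
$$\psi_i(Y)=(1-\sigma)f_i\big(Y-\psi_i(Y)\big)\in[0,1].$$
It can be approximated by binary search for $H_i^{-1}(Y)$ in $[Y-1,Y]$.

For $u\in[0,n-1]$, define a vector $y(u)$ by
$$y^1=f_1(u),\qquad Y=u+y^1,\qquad y^i=\psi_i(Y)\quad(i\ge3),\qquad y^2=u-\sum_{i\ge3}y^i .$$
Its coordinates sum to $Y$. It satisfies the equation $y^i=f_i(t_i)$ exactly for $i=1$, and up to $\sigma$ for $i\ge3$. The remaining error is $e(u)=y^2-f_2(Y-y^2)$. We have $y^2\le0$ at $u=0$ and $y^2\ge1$ at $u=n-1$, so $e(0)\le0\le e(n-1)$.

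The function $e$ has a Lipschitz constant polynomial in $nL/\epsilon$. Put $\zeta=\epsilon/(14nL)$. With $O(n\log(nL/\epsilon))$ queries we can compute $y(u)$ and $e(u)$ up to an error of $\zeta$. Run binary search on $u$, and stop when the computed value of $e$ is at most $2\zeta$ in absolute value. Until then all computed signs are correct. So the search stops after $O(\log(nL/\epsilon))$ steps, at a point with $|e(u)|\le3\zeta$.

At this point $y^2$ is within $3\zeta$ of $[0,1]$. Project the computed vector onto $[0,1]^n$. The result differs from $y(u)$ by at most $4\zeta$ in each coordinate. It therefore satisfies every equation up to $\sigma+3\zeta+4nL\zeta\le\epsilon$. □

## 6 Open questions

For three agents with a bounded Lipschitz constant, $O(1/\epsilon)$ queries suffice, since each response can be learned on a grid. We do not know where the deterministic complexity lies between $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ and this bound.

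Our adversary changes the responses on most of an interval while keeping the queried values. Random sampling would defeat this strategy, so the proof says nothing about randomized algorithms. Randomization is known to help in finding stationary points of univariate functions [1]. Does it reduce the number of queries for one service to a polynomial in $\log(1/\epsilon)$?

Finally, our bounds are in terms of the accuracy and the bit size of the pieces, not the total length of the linear programs. They exclude a deterministic polynomial algorithm of the kind given in [7, Corollary 5.4]. They do not decide whether a one-service market given by explicit linear programs can be solved in polynomial time.
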